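# An Optimal Decay Condition for Recursive Feasibility of Quadcopter Model Predictive Control with Time-Varying Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outer-loop model predictive controller of Izadi et al. limits the input and both states of an acceleration filter by a time-varying bound $\Delta_k$. Its guarantees assume that this bound shrinks by less than a fixed fraction per sample. We determine how far the assumption can be relaxed when the sampling period $h$ and the filter time constant $\gamma$ satisfy $h\le1.5\gamma$. With horizon $N$, the controller is recursively feasible for every cost if $\Delta_{k+N}\ge\vartheta_N\Delta_k$ for all $k$, whatever the bound does in between. The constant $\vartheta_N$ is explicit, and for every $N$ it is the smallest one with this property. Above an explicit horizon, any smaller constant allows the original controller itself to become infeasible, even with its filter starting at rest. For $h=\gamma/2$ and $N=20$, the bound may fall by a factor of about $1.6\times10^8$ over one horizon, compared with $6.6$ under the original assumption. Finally, for bounds in a fixed positive range and a sufficiently long horizon, the unchanged outer loop is uniformly globally asymptotically stable on its feasible set, with no decay assumption.

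*Key words:* Model predictive control, recursive feasibility, time-varying constraints, uniform global asymptotic stability, quadcopter.

## 1 Introduction

A quadcopter that follows an aggressive reference spends much of its thrust on the reference itself. The acceleration left for correcting errors therefore changes along the flight, and it can drop quickly. Model predictive control (MPC) can see such a drop coming and prepare for it. This paper asks how large a drop a given prediction horizon can absorb.

In the cascade of Andriën et al. [2], an outer-loop MPC generates a desired acceleration through two first-order filters, and an attitude controller tracks it. The available acceleration is replaced by its minimum over the whole flight. Izadi et al. [1] reduce this conservatism by imposing a time-varying bound $\Delta_k$ on the filter input and on both filter states. They use the cubic terminal cost of Yoon et al. [4], and their feasibility and stability results assume
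$$\Delta_{k+1}>e^{-h/\gamma}(1+h/\gamma)\,\Delta_k\qquad\text{for all }k. \tag{1}$$
Condition (1) makes the zero input admissible at every step. It takes no credit for the horizon, and the decay rate it permits tends to zero as $h\to0$.

More recently, Yang, Wang and Tayebi [3] attenuate both filter stages, so that only input constraints remain. They require $\gamma\bar L<\inf_k\Delta_k$, where $\bar L$ is a Lipschitz constant of the bound [3, Lemma 4]. This implies $\Delta_{k+1}>\Delta_k/(1+h/\gamma)$, and the attenuation keeps the acceleration from reaching its bound [3, Remark 1].

For time-invariant constraints, cost-independent recursive feasibility is studied in [5], and computational tests are given in [6]. Long horizons are known to give stability on suitable bounded sets without terminal constraints [7, 8]. These results do not provide a threshold that is uniform over time-varying bounds, or one horizon that serves all position errors.

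We keep the filter and the constraints of [1] and assume $h\le1.5\gamma$, which covers both case studies of that paper. The contributions are as follows.

(i) For recursive feasibility, (1) can be replaced by
$$\Delta_{k+N}\ge\vartheta_N\Delta_k\qquad\text{for all }k, \tag{2}$$
where $\vartheta_N$ is explicit and decays geometrically in $N$. Abrupt drops are allowed.

(ii) No smaller constant gives a cost-independent guarantee, for any $N$. Above an explicit horizon, no smaller constant works for the cost of [1] either, however its weights are chosen. The counterexample can be generated by a smooth vertical flight.

(iii) For bounds in a fixed range $[\underline\Delta,\overline\Delta]$, the stability guarantee of the unchanged outer loop needs no decay condition once the horizon is long enough. If the last predicted constraint is tightened, any horizon with $\vartheta_N\overline\Delta\le\underline\Delta$ suffices, and no feasible state is lost.

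Without (1), the last predicted state may have no admissible successor. The usual argument of shifting the plan and appending one input is then unavailable. We replace it by a contraction theorem for the constrained filter and an exchange argument for optimal inputs.

Section 2 gives preliminaries, and Section 3 states the problems. Section 4 presents the contraction theorem. Sections 5 and 6 treat feasibility and stability. Section 7 evaluates the constants for the case studies of [1], and Section 8 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the maximum norm, inequalities between vectors are componentwise, and $(t)_+=\max\{t,0\}$. The function $\mathrm{sat}_D$ is the projection of $\mathbb R$ onto $[-D,D]$.

For a single-input system $x^+=Ax+Bu$, we use the stage cost $l(x,u)=x^\top Qx+Ru^2$ and the terminal cost
$$V(x)=\Theta\big[x^\top M_qx+\lambda(x^\top M_cx)^{3/2}\big]. \tag{3}$$
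A *choice of weights* means $Q,M_q,M_c\succ0$ and $R,\Theta,\lambda>0$ with $A^\top M_cA\preceq M_c$. The following known result is needed only for Theorem 6.

**Theorem 1** ([4]; see also [1, Section 2]). *Let $(A,B)$ be controllable and $A$ marginally stable. For all $Q\succ0$, $R>0$ and $u_{\max}>0$, the remaining weights and a feedback $k_f$ with $|k_f|\le u_{\max}$ can be chosen so that*
$$V(Ax+Bk_f(x))-V(x)+l(x,k_f(x))\le0\qquad\text{for all }x. \tag{4}$$

## 3 Dynamics and Problem Setup

Each axis of the outer loop in [1] has the dynamics
$$\dot{\tilde p}=\tilde v,\qquad \dot{\tilde v}=-d\tilde v+a,\qquad \gamma\dot a=\eta-a,\qquad \gamma\dot\eta=u-\eta . \tag{5}$$
Here $\tilde p$ and $\tilde v$ are the position and velocity errors, $d>0$ is the drag coefficient, and $a$ is the desired acceleration. The reference thrust $\bar T$ and a fixed small $\delta>0$ determine the bound
$$\Delta(t)=\tfrac1{\sqrt3}\min\{\bar T(t)-\delta,\;T_{\max}-\bar T(t)\},\qquad \Delta_k=\min_{t\in[kh,(k+1)h]}\Delta(t)>0. \tag{6}$$

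Put $H=h/\gamma$, $\alpha=e^{-H}$, $\beta=H\alpha$, $b=1-\alpha$ and $q=b-\beta>0$. Under a zero-order hold, the filter state $z=(a,\eta)$ obeys $z^+=f(z,u)$, given by
$$a^+=\alpha a+\beta\eta+qu,\qquad \eta^+=\alpha\eta+bu. \tag{7}$$
Both right-hand sides are convex combinations. Hence $f$ is monotone, and $\|z^+\|\le\max\{\|z\|,|u|\}$.

**Standing assumption.** $0<H\le1.5$. We use only its consequence $H<2b$.

It is convenient to replace $\tilde p$ by $y=d\tilde p+\tilde v+\gamma(a+\eta)$, which satisfies $\dot y=u$. With $w=(\tilde v,a,\eta)$ and $x=(y,w)$, the sampled system $x^+=Ax+Bu$ reads
$$y^+=y+hu,\qquad w^+=A_sw+B_su,$$
where $A_s$ has eigenvalues $e^{-dh},\alpha,\alpha$. This change of coordinates preserves the form of the cost.

At time $k$, the controller of [1] solves the following problem from the current state:
$$\min_{U=(u_0,\dots,u_{N-1})}\;J(x,U)=V(x_N)+\sum_{j=0}^{N-1}l(x_j,u_j) \tag{8a}$$
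$$\text{s.t.}\quad |u_j|\le\Delta_{k+j}\ \ (0\le j<N),\qquad \|z_j\|\le\Delta_{k+j}\ \ (0\le j\le N). \tag{8b}$$
It applies the first optimal input. We denote the optimal value by $J_k^*(x)$ and call a trajectory satisfying (8b) *admissible of length $N$*. When a single plan is discussed, we write $\Delta_j$ for $\Delta_{k+j}$.

The constraints ensure $|a(t)|\le\Delta(t)$ between samples [1, Section 7.1]. Feasibility depends only on $z$, and $z=0$ is always feasible.

Following [5], we call (8) *strongly recursively feasible* if the first input of any admissible plan leads to a feasible problem at the next step. This gives recursive feasibility for every cost. We call the closed loop *uniformly globally asymptotically stable* (UGAS) *on its feasible set* if one $\mathcal{KL}$ estimate holds for all initial times and all feasible initial states. These states include all position and velocity errors.

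**Problem 1.** Find the least $\vartheta$ such that $\Delta_{k+N}\ge\vartheta\Delta_k$ for all $k$ implies strong recursive feasibility.

**Problem 2.** Guarantee UGAS on the feasible set when the bound is known only to lie in a range $[\underline\Delta,\overline\Delta]$ with $\underline\Delta>0$.

## 4 Contraction of the Constrained Filter

### 4.1 A braking law and the constants $\vartheta_N$

The analysis is organized around the line $a+\eta=0$. Note that $b+q=\beta+2q$. Let $r=\beta-\alpha b>0$ and $c=\beta/(b+q)\in(0,1)$, and define
$$\sigma(z)=a+\eta,\qquad \chi(z)=\frac{\alpha b\,a+r\eta}{b+q},\qquad \nu(z)=-\frac{\alpha\sigma(z)+\beta\eta}{b+q}. \tag{9}$$
Then $\chi(1,1)=c$, and
$$\rho_*:=\chi(1,-1)=\alpha\,\frac{2b-H}{2b-\beta}=\alpha-bc>\max\{0,\alpha-b\}. \tag{10}$$
Substitution in (7) gives, with $\sigma^+=\sigma(z^+)$,
$$\sigma^+=\alpha\sigma(z)+\beta\eta+(\beta+2q)u=(b+q)(u-\nu(z)), \tag{11a}$$
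$$z^+=\chi(z)\,(1,-1)+\frac{\sigma^+}{b+q}\,(q,b), \tag{11b}$$
$$b\,a^+=\alpha b\,a+r\eta+q\eta^+, \tag{11c}$$
$$\chi(z^+)=\alpha\chi(z)+bc\,\eta^+, \tag{11d}$$
$$\eta^+-a^+=\alpha(\eta-a)+\beta(u-\eta). \tag{11e}$$
Thus $\nu(z)$ is the input that reaches the line $\sigma=0$ in one step. On that line, $\nu(z)=-c\eta$ and the successor is $\rho_*z$. We call this motion *sliding*.

The *braking law* with bound $D$ is $\pi_D(z)=\mathrm{sat}_D(\nu(z))$. Suppose $\sigma(z)\ge0$ and $\|z\|\le D$. Then $\nu(z)\le-c\eta\le cD$, so $\pi_D(z)=\max\{-D,\nu(z)\}$. The successor is
$$a^+=\max\{\alpha a+\beta\eta-qD,\ \chi(z)\},\qquad \eta^+=\max\{\alpha\eta-bD,\ -\chi(z)\}. \tag{12}$$
It satisfies $\sigma^+\ge0$, and the input is $-D$ whenever $\sigma^+>0$. The case $\sigma(z)\le0$ is symmetric.

The worst bound will turn out to be one that shrinks as fast as the state, and so leaves as little braking authority as possible. Accordingly, define
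$$G(z)=f\big(z,\pi_{\|z\|}(z)\big),\qquad z_n^\circ=G^n(1,1),\qquad \vartheta_n=\|z_n^\circ\|. \tag{13}$$
Let $\mathcal C=\{z:|\eta|\le a\}$. For nonzero $z\in\mathcal C$, call $\zeta=\eta/a$ its *slope*.

**Lemma 1.** *A braking step with $D\ge\|z\|$ maps $\mathcal C\setminus\{0\}$ into itself. Moreover,*
$$\rho_*\le\vartheta_{n+1}/\vartheta_n\le\vartheta_1<\alpha+\beta,$$
*with equality on the left for $n\ge2/\beta$. If $H\to0$ and $NH\to\tau$, then*
$$\vartheta_N\to\begin{cases}e^{-\tau}(\cos\tau+\sin\tau),&0\le\tau\le\pi/2,\\ e^{\pi/2-2\tau},&\tau\ge\pi/2.\end{cases} \tag{14}$$

**Proof.** On $\mathcal C\setminus\{0\}$ we have $\chi(z)\ge\rho_*a>0$. If $\sigma^+=0$, then $z^+=\chi(z)(1,-1)$. Otherwise $\sigma^+>0$ and $u=-D\le\eta$, so $\eta^+\le a^+$ by (11e). This proves the first claim.

By (12), $G$ multiplies $a$ by
$$m(\zeta)=\max\{\alpha-q+\beta\zeta,\ \chi(1,\zeta)\}.$$
This function increases from $m(-1)=\rho_*$ to $m(1)=\vartheta_1$. Since $\pi_1(1,1)<0$, we have $\vartheta_1<\alpha+\beta<1$. A step with $\sigma^+>0$ lowers the slope by $(\beta\zeta^2-q\zeta+b)/m(\zeta)\ge\beta$. Hence sliding has begun when $n\ge2/\beta$.

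Before sliding, the recursion is a consistent discretization, with step $H$, of $\dot a=\eta-a$, $\dot\eta=-\eta-a$. The solution from $(1,1)$ is
$$e^{-t}(\cos t+\sin t,\ \cos t-\sin t).$$
It first meets $\sigma=0$ at $t=\pi/2$, transversally. The step that reaches the line moves the state by $O(H)$, and $\rho_*=1-2H+O(H^2)$. This gives (14). ∎

**Lemma 2.** *If $z_{j+1}=f(z_j,\pi_{D_j}(z_j))$ and $D_j\ge\|z_j\|$ for $0\le j<n$, then $\|z_n\|\le\vartheta_n\|z_0\|$.*

**Proof.** See Appendix A. ∎

### 4.2 Contraction under arbitrary bounds

The braking law itself can violate a bound that another input would meet. The next theorem shows that meeting the bounds never prevents the contraction of Lemma 2.

**Theorem 2.** *Let $n\ge0$, and let $\Delta_0,\dots,\Delta_n$ be arbitrary positive numbers. Suppose an admissible trajectory of length $n$ starts at $z_0$. Then there is such a trajectory, and a further input $|u_n|\le\Delta_n$, for which*
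$$\|z_{n+1}\|\le\vartheta_{n+1}\|z_0\|.$$

**Proof.** See Appendix B. ∎

## 5 Recursive Feasibility

### 5.1 A sufficient condition

**Theorem 3.** *For every $N\ge1$, condition (2) makes (8) strongly recursively feasible.*

**Proof.** After the first step of an admissible plan at time $k$, its tail is an admissible trajectory of length $N-1$ from $z_{k+1}$. By Theorem 2, this tail can be replaced and extended by one step so that the last state has norm at most
$$\vartheta_N\|z_{k+1}\|\le\vartheta_N\Delta_{k+1}\le\Delta_{k+1+N}.$$
The result is admissible at time $k+1$. ∎

### 5.2 A matching lower bound

Put $n_1=\lceil2/H\rceil+\lceil1/H\rceil$. The second part of the next theorem uses the condition
$$N\ge n_1\quad\text{and}\quad \beta\alpha^j(q+jHb)<bq^2\ \text{ for all integers }j>N-n_1. \tag{15}$$
It holds for all $N$ above a value that depends only on $H$.

**Theorem 4.** *Let $N\ge1$, $\overline\Delta>0$ and $0<\vartheta<\vartheta_N$. There are a nonincreasing sequence $(\Delta_k)$ in $[\vartheta\overline\Delta,\overline\Delta]$ and a time $K$ with the following properties.*

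*(i) From $z_0=0$, the input $\overline\Delta$ is the first input of an admissible plan at each time $0,\dots,K-1$. After these inputs, (8) is infeasible at time $K$.*

*(ii) Assume (15), and fix any choice of weights. If $\tilde v(0)=0$, $z_0=0$ and $-\tilde p(0)$ is sufficiently large, the controller (8) applies exactly these inputs.*

**Proof.** By scaling the states, inputs and weights, assume $\overline\Delta=1$. Define a trajectory and a bound together:

- For $j\le K$, set $\Delta_j=1$. Apply $u_j=1$ for $j<K$, and $u_K=\pi_1(z_K)$.
- For $K<j<K+N$, set $\Delta_j=\|z_j\|$ and apply $u_j=\pi_{\Delta_j}(z_j)$.
- For $j\ge K+N$, set $\Delta_j=\vartheta$.

As $K\to\infty$, we have $z_{K+j}\to z_j^\circ$ for $0\le j\le N$. Also $\sigma(z_{K+1})\ge0$, and $\eta_1^\circ<a_1^\circ$ by (11e). We can therefore fix $K$ so that $z_{K+1},\dots,z_{K+N}\in\mathcal C$ and $a_{K+N}>\vartheta$. The bound is then nonincreasing. The trajectory is admissible through time $K+N-1$, so it supplies a plan at every time before $K$.

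By construction,
$$u_j=-\Delta_j\quad\text{or}\quad\eta_{j+1}=-a_{j+1}\le-\Delta_{j+1}\qquad(K\le j<K+N). \tag{16}$$
Suppose $z'$ were an admissible plan at time $K$. Induction using (16) gives $\eta_j'\ge\eta_j$, and (11c) then gives $a_j'\ge a_j$. Thus $a'_{K+N}>\vartheta$, a contradiction. This proves (i).

Part (ii) is proved in Appendix D, using the exchange argument of Appendix C. ∎

Theorems 3 and 4 solve Problem 1: the least constant is $\vartheta_N$.

**Remark 1.** The counterexample comes from a feasible reference. Take $\overline\Delta\le(T_{\max}-\delta)/(2\sqrt3)$. Choose a smooth nonincreasing $\Delta(t)\le\overline\Delta$ with $\Delta((k+1)h)=\Delta_k$. Vertical flight at constant attitude with $\bar T(t)=\delta+\sqrt3\,\Delta(t)$ then produces this sequence through (6).

### 5.3 Exact horizon and critical decay factor

**Corollary 1.** *(i) Problem (8) is strongly recursively feasible for all sequences in $[\underline\Delta,\overline\Delta]$ if and only if $\vartheta_N\overline\Delta\le\underline\Delta$. For fixed $H$, the least such horizon is*
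$$\frac{\ln(\overline\Delta/\underline\Delta)}{\ln(1/\rho_*)}+O(1).$$

*(ii) Consider all positive sequences with $\Delta_{k+1}\ge\rho\Delta_k$. If $\rho>\rho_*$, every sufficiently long horizon gives strong recursive feasibility on this whole class. If $0<\rho<\rho_*$, no horizon does.*

**Proof.** Part (i) follows from Theorems 3 and 4 and Lemma 1. If $\rho>\rho_*$, then $\rho^N\ge\vartheta_N$ for large $N$, so (2) holds.

If $\rho<\rho_*$, choose $\vartheta\in(\rho\vartheta_{N-1},\vartheta_N)$ in Theorem 4. As $K\to\infty$, each one-step ratio of the constructed bound tends to $1$, to some $\vartheta_{j+1}/\vartheta_j\ge\rho_*$, or to $\vartheta/\vartheta_{N-1}$. All ratios therefore exceed $\rho$ for large $K$. ∎

Under fast sampling, the critical relative decay rate is thus $2/\gamma$. The condition of [3] covers rates below $1/\gamma$, and (1) covers rates below approximately $h/(2\gamma^2)$.

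## 6 Stability Guarantee

We give two solutions to Problem 2. The first leaves the controller unchanged.

**Theorem 5.** *Fix the system (5), the sampling period, any choice of weights, and $0<\underline\Delta\le\overline\Delta$. There is $N_0$ such that the following holds for every $N\ge N_0$ and every sequence in $[\underline\Delta,\overline\Delta]$. Problem (8) is strongly recursively feasible, and the closed loop is UGAS on its feasible set, uniformly over these sequences.*

*If an absolutely summable disturbance is added to the updates of $y$ and $\tilde v$, the problem still remains feasible and $x_k\to0$.*

**Proof.** See Appendix E. ∎

The attitude loop perturbs only the velocity equation [1, Section 9]. An exponentially decaying attitude error therefore produces a disturbance of the kind covered here.

The horizon $N_0$ is not optimized. The second solution works at the exact horizon of Corollary 1, using a standard terminal constraint [9]. The new point is that this constraint excludes no feasible state.

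**Theorem 6.** *Let $\vartheta_N\overline\Delta\le\underline\Delta$, and let the weights satisfy (4) with $u_{\max}=\underline\Delta$. Replace the last state constraint in (8b) by $\|z_N\|\le\underline\Delta$. For every sequence in $[\underline\Delta,\overline\Delta]$, the modified problem has the same feasible states as (8). It is recursively feasible, and its closed loop is UGAS on that set.*

*If instead $\vartheta_N\overline\Delta>\underline\Delta$, the modification loses a feasible state for some sequence in this range.*

**Proof.** Theorem 2 with $n=N-1$ shows that the feasible sets coincide.

The box $\|z\|\le\underline\Delta$ is invariant under inputs $|u|\le\underline\Delta$. Hence the shifted optimal plan, extended by $k_f$, is admissible. By (4), the optimal value decreases by at least $l(x_k,u_k)$. This value is at least $x^\top Qx$, is at most $V(x)$ when $\|z\|\le\underline\Delta$, and is uniformly bounded on bounded sets. It is therefore a uniform Lyapunov function.

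For the last claim, take $z_0=\overline\Delta(1,1)$ and $\Delta_j=\overline\Delta\,\vartheta_{\min\{j,N\}}$. The trajectory $\overline\Delta z_j^\circ$ is admissible. As in (16), every admissible plan has $a_N\ge\vartheta_N\overline\Delta>\underline\Delta$. ∎

In both theorems, $Ru_k^2\le J_k^*(x_k)\le C\|x_k\|^2$ near the origin, and the input is bounded everywhere. Thus $\|x(t)\|\le C'\|x_k\|$ between samples, and the stability estimates extend to (5).

## 7 Numerical Case Studies

The two case studies in [1] use $N=20$, with $H=0.5$ and $H=1$. Table 1 compares $\vartheta_N$, evaluated from (12) and (13), with the limit $(\alpha+\beta)^N$ that (1) places on $\Delta_{k+N}/\Delta_k$.

**Table 1.** Lower limits on $\Delta_{k+N}/\Delta_k$.

| $N$ | (1), $H=0.5$ | $\vartheta_N$, $H=0.5$ | (1), $H=1$ | $\vartheta_N$, $H=1$ |
|---|---|---|---|---|
| 1 | 0.910 | 0.820 | 0.736 | 0.472 |
| 2 | 0.828 | 0.488 | 0.541 | 0.0824 |
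| 3 | 0.753 | 0.215 | 0.398 | 0.00894 |
| 5 | 0.623 | 0.0278 | 0.216 | $1.1\times10^{-4}$ |
| 10 | 0.389 | $1.7\times10^{-4}$ | 0.0465 | $1.6\times10^{-9}$ |
| 20 | 0.151 | $6.1\times10^{-9}$ | 0.0022 | $3.5\times10^{-19}$ |

For example, let the bound vary arbitrarily within a factor of 30. The least horizon giving strong recursive feasibility is $5$ for $H=0.5$ and $3$ for $H=1$.

The critical one-step factors $\rho_*$ are $0.360$ and $0.108$. The condition of [3] requires factors above $0.667$ and $0.5$, respectively.

Condition (15) holds for $N\ge16$ when $H=0.5$, and for $N\ge5$ when $H=1$. The values $\vartheta_{20}$ are therefore exact for the cost used in [1], as well as for the worst-case cost.

## 8 Conclusion

For $h\le1.5\gamma$, we have found the exact decrease over one horizon that the outer loop of [1] can absorb with a cost-independent feasibility guarantee. Under (15), the controller's own optimizer runs into this limit. For bounds in a fixed positive range, the required horizon is logarithmic in the ratio of its endpoints, and a sufficiently long horizon also gives UGAS without a decay condition.

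Two questions remain open. We do not know whether the unchanged controller is stable at every horizon allowed by Corollary 1; at those horizons, our proof needs the terminal constraint of Theorem 6. We also do not know the exact constant for the particular cost (8a) when (15) fails.

## Appendix A. Proof of Lemma 2

*Step 1: a monotone convex function on $\mathcal C$.* For nonzero $z,z'\in\mathcal C$, write $z\preceq z'$ if $a\le a'$ and $\eta/a\le\eta'/a'$. By (11b) and $\chi(z)>0$, the successors $f(z,u)$ that lie in $\mathcal C$ increase with $u$ in this order.

The map $G$ preserves the order. Its first component is $a\,m(\zeta)$, and $m$ is increasing. By (11b), its slope is an increasing function of
$$\frac{\sigma^+}{\chi(z)}=\frac{\big((\alpha+\beta)\zeta+\alpha-\beta-2q\big)_+}{\chi(1,\zeta)}.$$
The two affine functions here are increasing. At $\zeta=-1$, the upper one is negative and the lower one is positive. Hence the ratio is nondecreasing in $\zeta$.

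It follows that $\Phi_n(z)=\|G^n(z)\|$ is monotone for $\preceq$ and positively homogeneous. In particular, $\Phi_n(z)\le\vartheta_n\|z\|$ on $\mathcal C$. The input $\pi_a(z)$ is the least $u\ge-a$ with $f(z,u)\in\mathcal C$, so
$$\Phi_n(z)=\min\{\Phi_{n-1}(f(z,u)):u\ge-a,\ f(z,u)\in\mathcal C\}.$$
The constraints are linear in $(z,u)$, and $\Phi_0(z)=a$. By induction, $\Phi_n$ is convex on $\mathcal C$.

*Step 2: one braking step.* By symmetry, assume $\sigma(z_0)\ge0$. The trajectory then stays in the half-plane $\sigma\ge0$, which is the union of $\mathcal C$ and $\mathcal C'=\{z:|a|\le\eta\}$. Extend $\Phi_n$ to $\mathcal C'$ by $\Phi_n(z)=\vartheta_n\eta$. The definitions agree on the common ray, and $\Phi_0=\|\cdot\|$.

It suffices to show that $\Phi_{n-1}(z^+)\le\Phi_n(z)$ for each braking step with $D\ge\|z\|$. This is trivial for $z=0$. For nonzero $z\in\mathcal C$, it follows from $z^+\preceq G(z)$.

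For $z\in\mathcal C'$, scale so that $z=(a,1)$, $|a|\le1$ and $D\ge1$. We must show $\Phi_{n-1}(z^+)\le\vartheta_n$. Equations (10) and (12) give $a^+\le a_1^\circ$ and $\eta^+\le\rho_*$. There are three cases.

- If $z^+\in\mathcal C'$, then $\Phi_{n-1}(z^+)\le\rho_*\vartheta_{n-1}\le\vartheta_n$.
- If $z^+\preceq z_1^\circ$, then $\Phi_{n-1}(z^+)\le\Phi_{n-1}(z_1^\circ)=\vartheta_n$.
- Otherwise, $z^+\in\mathcal C$ has larger slope than $z_1^\circ$. Then $\sigma^+>0$, so $\eta^+=\alpha-bD\le\eta_1^\circ$. If $\eta^+\le0$, we would have $\eta^+/a^+\le\eta^+/a_1^\circ\le\eta_1^\circ/a_1^\circ$, a contradiction. Thus $0<\eta^+\le\eta_1^\circ\le\rho_*$, and $z^+$ lies in the triangle with vertices $0$, $z_1^\circ$ and $\eta_1^\circ(1,1)$. At each vertex, $\Phi_{n-1}\le\vartheta_n$. Convexity completes the proof. ∎

## Appendix B. Proof of Theorem 2

Let $\hat z$ be the given admissible trajectory, with inputs $\hat u$. Let $z^\pi$ start at $z_0$, follow $\pi_{\Delta_j}$ until the first index $\ell$ with $\sigma(z_\ell^\pi)=0$, and slide from then on. Put $\ell=\infty$ if there is no such index up to $n+1$.

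*Step 1: the braking trajectory.* We claim that $\|z_j^\pi\|\le\Delta_j$ whenever $j<\ell$ and $j\le n$. Suppose $\sigma(z_0)>0$; the other sign is symmetric. By induction and (12), $\sigma(z_j^\pi)>0$ and all earlier inputs equal $-\Delta_i$. Monotonicity gives $z_j^\pi\le\hat z_j$. Both components are thus at most $\Delta_j$ and have positive sum, which proves the claim.

Apply Lemma 2 with $D_j=\Delta_j$ before $\ell$ and $D_j=\|z_j^\pi\|$ afterwards. It gives
$$\|z_{n+1}^\pi\|\le\vartheta_{n+1}\|z_0\|.$$
A sliding input has magnitude $c\|z_j^\pi\|$. So we are done unless $\|z_j^\pi\|>\Delta_j$ for some $j$ with $\ell\le j\le n$. Assume this from now on. After changing all signs if necessary, assume also $a_\ell^\pi>0$.

*Step 2: a relaxed class of trajectories.* Put $j_0=\ell-1$ if $\sigma(z_0)>0$, and $j_0=0$ otherwise. Let $\mathcal T$ consist of the trajectories that agree with $z^\pi$ through $j_0$ and satisfy, for $j_0\le j<n$,
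$$\min\{-\Delta_j,\nu(z_j)\}\le u_j\le\min\{\Delta_j,\nu(z_j)\},\qquad \eta_{j+1}\ge-\Delta_{j+1}. \tag{B.1}$$
The set $\mathcal T$ is compact. By (11a), its members have $\sigma(z_j)\le0$ for $j>j_0$.

To see that $\mathcal T$ is nonempty, choose the inputs from $j_0$ on so that
$$\eta_{j+1}=\min\{\hat\eta_{j+1},-\chi(z_j)\}.$$
By (11a) and (11b), $u_j\le\nu(z_j)$, and either $\eta_{j+1}=\hat\eta_{j+1}$ or $\sigma(z_{j+1})=0$. Since $z_{j_0}\le\hat z_{j_0}$, equation (11c) gives $z_j\le\hat z_j$ for all $j\ge j_0$. The remaining parts of (B.1) follow:

- If $\eta_{j+1}=\hat\eta_{j+1}$, then $\eta_{j+1}\ge-\Delta_{j+1}$ and $u_j\ge\hat u_j\ge-\Delta_j$.
- If $\sigma(z_{j+1})=0$, then $\eta_{j+1}=-a_{j+1}\ge-\hat a_{j+1}\ge-\Delta_{j+1}$ and $u_j=\nu(z_j)$.
- For every $j\ge j_0$, either $\eta_j=\hat\eta_j$ or $\sigma(z_j)\ge0$. In the first case, $u_j\le\hat u_j\le\Delta_j$. In the second, $u_j\le\nu(z_j)\le-c\eta_j\le\Delta_j$.

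*Step 3: the largest member of $\mathcal T$.* Let $z\in\mathcal T$ have the lexicographically largest input sequence. If $\sigma(z_j)=0$, then $\nu(z_j)=-c\eta_j\le c\Delta_j$. At such a state, the upper input limit in (B.1) is the sliding input.

If every input from $j_0$ on were at its upper limit, $z$ would equal $z^\pi$. Then (B.1) would give $\|z_j^\pi\|=-\eta_j^\pi\le\Delta_j$ for $\ell\le j\le n$, contrary to Step 1. So there is a last index $i\ge j_0$ at which the input is below its upper limit.

Raise $u_i$ by a small $\varepsilon>0$, and keep all later inputs at their state-dependent upper limits. The new sequence is lexicographically larger, so it violates $\eta_j\ge-\Delta_j$ for some $j>i$. Fix one $j$ for which this happens along a sequence $\varepsilon\to0$. By continuity, the unperturbed trajectory has $\eta_j=-\Delta_j$.

Suppose $\sigma(z_s)<0$ for all $i<s\le j$. Then $u_s=\Delta_s<\nu(z_s)$ for $i<s<j$, and these inputs are unchanged for small $\varepsilon$. The perturbation would increase $\eta_j$, a contradiction.

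Hence $\sigma(z_s)=0$ for some $i<s\le j$, and $z$ slides from $s$ on. Therefore
$$z_j=\Delta_j(1,-1),\qquad \sigma(z_n)=0,\qquad \chi(z_n)>0.$$

*Step 4: admissibility and contraction.* By (11b), every step after $j_0$ satisfies
$$\chi(z_{s+1})\le\rho_*\chi(z_s). \tag{B.2}$$
Thus $\chi(z_s)>0$ for $j_0\le s\le n$. For $s>j_0$, the identity $\chi=\rho_*a+r\sigma/(b+q)$ and the inequality $\sigma(z_s)\le0$ give
$$0<a_s\le-\eta_s\le\Delta_s.$$
All state constraints therefore hold.

An input below $-\Delta_s$ would have to equal $\nu(z_s)$. If $\sigma(z_s)\le0$, however, then $\nu(z_s)\ge-c\eta_s\ge-\Delta_s$. The only other case is $s=j_0=\ell-1$, where $\nu(z_s)$ is the admissible input used by $z^\pi$. So $z$ is admissible.

Finally, let $s_0=\max\{\ell-1,0\}$. We have $z_{s_0}\le z_{s_0}^\pi$. Indeed, the two states coincide if $\sigma(z_0)\ge0$, and otherwise $z^\pi$ uses the maximal inputs before $s_0$. From $s_0$ on, $z^\pi$ satisfies (B.2) with equality. Hence $0<\chi(z_n)\le\chi(z_n^\pi)$.

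The sliding input at time $n$ has magnitude at most $c\Delta_n$. It gives
$$\|z_{n+1}\|=\chi(z_n)\le\chi(z_n^\pi)=\|z_{n+1}^\pi\|\le\vartheta_{n+1}\|z_0\|.\qquad ∎$$

## Appendix C. Optimal Inputs for Large Position Errors

When $y$ is very negative, the cost rewards an increase of $\sum_ju_j$. We identify perturbations that produce such an increase and use them to restrict the optimal plan.

For $1\le t_1<t_2\le N-1$, put $\xi_j=0$ for $j\le0$, and
$$\xi_j=\alpha^{j-1}\min\Big\{j,\ \frac{t_1(t_2-j)_+}{t_2-t_1}\Big\}\qquad(j\ge1).$$
We also allow $t_1\le N-1$ with $t_2=\infty$, where the minimum is $\min\{j,t_1\}$, and $t_1=t_2=\infty$, where it is $j$. The *bump* $(t_1,t_2)$ is the perturbation
$$\delta u_j=\xi_{j+1}-2\alpha\xi_j+\alpha^2\xi_{j-1},\qquad \delta\eta_j=b(\xi_j-\alpha\xi_{j-1}),\qquad \delta a_j=q\xi_j+r\xi_{j-1}.$$
It solves (7) from the zero state. The only nonzero inputs are $\delta u_0=1$, $\delta u_{t_1}<0$ and $\delta u_{t_2}>0$. In the three cases, their sum is $b^2\sum_j\xi_j$, $1-\alpha^{t_1}$ and $1$. Thus
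$$\sum_{j<N}\delta u_j\ge b^2,\qquad 0\le\xi_j\le j\alpha^{j-1}. \tag{C.1}$$

Inspection of the signs shows that a small positive multiple of the bump preserves admissibility if
$$\begin{gathered}u_0<\Delta_0,\qquad u_{t_1}>-\Delta_{t_1},\qquad u_{t_2}<\Delta_{t_2},\qquad a_j<\Delta_j\ \ (1\le j\le t_2),\\ \eta_j<\Delta_j\ \ (1\le j\le t_1),\qquad \eta_j>-\Delta_j\ \ (t_1<j\le t_2).\end{gathered} \tag{C.2}$$
Conditions with indices outside the horizon are omitted.

Let $\bar\chi=\chi/c$. This is a strict convex combination of $a$ and $\eta$, and its weight on $a$ exceeds $1/2$ because $\rho_*>0$. Define $\mu(z)=\max\{\bar\chi(z),\eta\}$. Then $\mu$ is monotone and $\mu\ge\sigma/2$.

**Lemma 3.** *Suppose $J$ has a negative derivative along every bump at the optimal plan, and this plan has $u_0<\Delta_0$. Then there is a first index $j_*\in\{1,\dots,N\}$ with $\max\{a_{j_*},\eta_{j_*}\}=\Delta_{j_*}$. Moreover:*

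*(a) No index $i$ with $2\le i\le j_*$ has both $u_{i-1}>-\Delta_{i-1}$ and $\eta_i>a_i$.*

*(b) $\mu(z_i)\ge(\rho_*/c)\Delta_{j_*}$ for $1\le i\le j_*$.*

**Proof.** By optimality, no bump satisfies (C.2). The bump $(\infty,\infty)$ shows that $j_*$ exists.

Suppose $i$ violates (a). Put $t_1=i-1$. Let $t_2$ be the first index $j\ge i$ with $u_j<\Delta_j$, or $\infty$ if there is none. By (11e), $\eta_j>a_j$ for $i\le j\le\min\{t_2,N\}$. At these indices, $a_j<\Delta_j$ and $\eta_j>-\Delta_j$. For $1\le j<i$, both components are below $\Delta_j$. Thus (C.2) holds, a contradiction.

For (b), equation (11d) reads
$$\bar\chi(z_i)=\alpha\bar\chi(z_{i-1})+b\eta_i. \tag{C.3}$$
If $\mu(z_i)>\mu(z_{i-1})$, then $\eta_i>\mu(z_{i-1})$. This implies $\eta_i>\eta_{i-1}$, so $u_{i-1}>\eta_{i-1}\ge-\Delta_{i-1}$. It also implies $\eta_i>\bar\chi(z_i)$, so $\eta_i>a_i$. By (a), $\mu(z_i)$ is therefore nonincreasing for $1\le i\le j_*$.

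At $j_*$, either $\eta_{j_*}=\Delta_{j_*}$, or $a_{j_*}=\Delta_{j_*}$ and $\chi(z_{j_*})\ge\rho_*\Delta_{j_*}$. Since $\rho_*<c$, both cases give (b). ∎

## Appendix D. Proof of Theorem 4(ii)

The matrix $M_c-A^\top M_cA$ is positive semidefinite and has zero $(y,y)$ entry, so its first row vanishes. Since $I-A_s$ is invertible, $M_c$ has no cross terms between $y$ and $w$.

Keep $N$ and $K$ fixed, and let $y_0=d\tilde p(0)\to-\infty$. At all times before $K$ and along all admissible plans, $w$ and $y-y_0$ stay bounded. Differentiating (8a) gives, uniformly,
$$\frac{\partial J}{\partial u_j}=-\omega y_0^2+O(|y_0|), \tag{D.1}$$
where $\omega=3h\Theta\lambda(M_c)_{yy}^{3/2}>0$ does not depend on $j$. By (C.1), every bump is a descent direction when $|y_0|$ is large.

Assume inductively that the input $1$ has been applied at all times before $k<K$. Put $L=K-k$, and index the optimal plan from $0$. Then $\|z_0\|<1$ and $\Delta_j=1$ for $j\le L$. We show that $u_0=1$.

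*Case 1: $L\ge n_1$.* Suppose $u_0<1$, and apply Lemma 3. All predicted states with index at most $L$ have norm below $1$. Hence $n_1\le L<j_*\le N$.

Let $s=\lceil2/H\rceil$. If $u_1=\dots=u_s=-1$, both components of $z_{s+1}$ are at most
$$-1+2\alpha^s(1+sH)\le-1+6e^{-2}<0.$$
This contradicts Lemma 3(b). So $u_{t_1}>-1$ for some $1\le t_1\le s$.

If $u_{t_2}<1$ for some $t_1<t_2\le n_1$, the bump $(t_1,t_2)$ satisfies (C.2), which is impossible. Hence $u_j=1$ for $t_1<j\le n_1$.

Write $z_{t_1+1}=(1-\varepsilon_a,1-\varepsilon_\eta)$ with $\varepsilon_a,\varepsilon_\eta>0$. For $n=\lceil1/H\rceil$ and $i=t_1+1+n\le j_*$, we obtain
$$\eta_i-a_i=\alpha^n\big(\varepsilon_a+(nH-1)\varepsilon_\eta\big)>0.$$
Since $u_{i-1}=1$, this contradicts Lemma 3(a).

*Case 2: $L<n_1$.* Let $\delta u$ and $\delta z$ denote the optimal plan minus the plan constructed in Theorem 4(i). Then $\delta u_j\le0$ for $j<L$. Put
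$$E=-\sum_{j<L}\delta u_j\ge0.$$
We have $\delta a_j\le0$ for every $j$. For $j\le L$ this follows from monotonicity, and for $j>L$ the constructed plan has $a_j=\Delta_j$. Moreover, $\sum_{j=1}^L\delta a_j\le-qE$.

Let $\check z\le0$ be the response of (7), from zero, to $\delta u_0,\dots,\delta u_{L-1}$ followed by zeros. For $j\ge L$, equation (16) gives $\delta u_j\ge0$ or $\delta\eta_{j+1}\ge0$. By induction, $\delta\eta_j\ge\check\eta_j$ for all $j$. Equation (11c) now yields
$$0\le\delta\eta_j-\check\eta_j\le\frac bq(\delta a_j-\check a_j)\le\frac bq|\check a_j|. \tag{D.2}$$
Since $\|\check z_j\|\le E$, this also gives $|\delta u_j|\le CE$, with $C$ depending only on $H$.

A unit input at index $i$ contributes $\alpha^j(q+jHb)$ to $a_N$, where $j=N-1-i$. For $i<L$ we have $j>N-n_1$. Hence (15) and (D.2) give
$$\frac{\beta}{b^2}\,\delta\eta_N\le(q-\varepsilon_0)E$$
for some $\varepsilon_0>0$ independent of $y_0$. Summing (7) over the horizon gives
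$$\sum_{j<N}\delta u_j=\sum_{j=1}^{N-1}\delta a_j+\frac{\delta a_N}{b}+\frac{\beta}{b^2}\,\delta\eta_N\le-\varepsilon_0E.$$
By (D.1), the optimal cost minus the cost of the constructed plan is at least $E(\omega\varepsilon_0y_0^2-C'|y_0|)$. For large $|y_0|$, optimality forces $E=0$. Thus $u_0=1$. ∎

## Appendix E. Proof of Theorem 5

Choose $n_0\ge1$ with $\vartheta_{n_0}\overline\Delta\le\underline\Delta$, and let $N\ge n_0$. Theorem 3 gives strong recursive feasibility. In Steps 1–4, all constants are independent of $N$, the time and the bound sequence.

Fix $\varrho$ with $\max\{\alpha,e^{-dh}\}<\varrho<1$. There is $W>0$ such that inputs bounded by $\overline\Delta$ give
$$\|w_k\|\le C\varrho^k\|w_0\|+W/2. \tag{E.1}$$

*Step 1: cost bounds.* Put $r_0=\min\{1,h\}\underline\Delta$. If $\|x\|\le r_0$, the input $-y/h$ followed by zeros is admissible. For every horizon, it costs at most $\Gamma_0\|x\|^2$.

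From any feasible state, Theorem 2 gives admissible inputs that reach $\|z\|\le\underline\Delta$ in $n_0$ steps. The feedback $-\mathrm{sat}_{\underline\Delta}(y/h)$ is admissible from then on. It brings $y$ to zero in finite time, after which $w$ decays exponentially. Hence $J_k^*$ is bounded on bounded sets of feasible states, uniformly in $N$.

Conversely, every plan has $|y_j|\ge|y|/2$ for $j\le|y|/(2h\overline\Delta)$. If $N$ is in this range, use the cubic terminal cost; otherwise, use the stage costs. In both cases,
$$J_k^*(x)\ge c_1|y|^3$$
for some $c_1>0$.

*Step 2: bumps reduce the cost far from the origin.* Let $x=(y,w)$ be feasible, with $y\le-1$ and $\|w\|\le W$. Let $U$ be optimal for $x$, and let $U'$ be optimal for $(0,w)$. The two problems have the same admissible inputs, so $\nabla_UJ(x,U)\cdot(U'-U)\ge0$. Joint convexity of $J$ and Step 1 give
$$C\ge J((0,w),U')\ge c_1|y|^3+|y|\,\partial_yJ(x,U).$$
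Thus $\partial_yJ(x,U)\le-c_1y^2+C$.

Consider a bump, and put $S=\sum_j\delta u_j\ge b^2$. By (C.1), the quantities $|\delta u_j|$, $\|\delta w_j\|$ and $|\delta y_j-hS|$ are all at most $C\varrho^j$. Along the plan, $\|x_j\|\le C(|y|+j)$. The derivative of $J$ along the bump therefore differs from $hS\,\partial_yJ$ by at most
$$C\sum_{j<N}\varrho^j(|y|+j)+C\varrho^N(|y|+N)^2\le C'|y|+C'N^2\varrho^Ny^2.$$
Consequently, there are $Y\ge h\overline\Delta+1$ and $N_1\ge n_0$ such that every bump is a descent direction whenever $N\ge N_1$, $y\le-Y$ and $\|w\|\le W$.

*Step 3: progress of the closed loop.* Let $N\ge N_1$. Suppose the closed loop has $y_k\le-Y$ and $\|w_k\|\le W$ for $k_0\le k<k_1$. Put $\varepsilon=\min\{q,\rho_*/c\}\underline\Delta$. We claim that
$$\sum_{k=k_0}^{k_1-1}u_k\ge\varepsilon(k_1-k_0)-6\overline\Delta/b. \tag{E.2}$$
Initial steps with $u_k=\Delta_k$ contribute at least $\varepsilon$ each. We may therefore assume $u_{k_0}<\Delta_{k_0}$.

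Fix $k$ with $k_0<k\le k_1$. Let $k'<k$ be the last time with $u_{k'}<\Delta_{k'}$, and apply Lemma 3 to the plan computed at $k'$. All inputs applied strictly between $k'$ and $k$ are maximal. The actual filter states thus dominate those of that plan up to time $\min\{k,k'+j_*\}$.

If $k\le k'+j_*$, Lemma 3(b) gives $\mu(z_k)\ge\varepsilon$. Otherwise, the actual state at time $k'+j_*$ has $\sigma\ge0$, because the planned state has one component at its upper bound. By (11a), each subsequent maximal input gives $\sigma^+\ge\alpha\sigma+2q\underline\Delta$. Hence again $\mu(z_k)\ge\sigma(z_k)/2\ge\varepsilon$.

So at every such $k$, either $\bar\chi(z_k)\ge\varepsilon$ or $\eta_k\ge\varepsilon$. By (C.3),
$$(\varepsilon-\bar\chi(z_k))_+\le\alpha\,(\varepsilon-\bar\chi(z_{k-1}))_+.$$
It follows that $\sum_{k=k_0+1}^{k_1}\bar\chi(z_k)\ge\varepsilon(k_1-k_0)-2\overline\Delta/b$. Equations (7) and (C.3) also give
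$$u_k=\bar\chi(z_{k+1})+\frac\alpha b\big(\bar\chi(z_{k+1})-\bar\chi(z_k)+\eta_{k+1}-\eta_k\big).$$
Summing this identity proves (E.2). A symmetric estimate holds while $y_k\ge Y$.

Since $y^+=y+hu$, the state cannot jump across $[-Y,Y]$. By (E.1) and (E.2), every trajectory reaches
$$\mathcal B=\{x:|y|\le Y,\ \|w\|\le W\}$$
within a time bounded in terms of $\|x_0\|$. The inputs are bounded, so the state is uniformly bounded until then.

*Step 4: convergence from $\mathcal B$.* This step is the standard long-horizon argument of [7, 8]. Let $\bar J$ bound $J_k^*$ on the feasible states in $\mathcal B$. On the set $\{J_k^*\le\bar J+1\}$, we have
$$\lambda_Q\|x\|^2\le J_k^*(x)\le\Gamma\|x\|^2,$$
where $\lambda_Q$ is the least eigenvalue of $Q$ and $\Gamma=\max\{\Gamma_0,(\bar J+1)/r_0^2\}$.

Some predicted state $x_i$ with $1\le i<N$ satisfies
$$\|x_i\|^2\le\frac{J_k^*(x)}{\lambda_Q(N-1)}.$$
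For large $N$, this gives $\|x_i\|\le r_0$. At time $k+1$, follow the old plan as far as $x_i$ and then use the local inputs of Step 1. For all sufficiently large $N$,
$$J_{k+1}^*(x^+)\le J_k^*(x)-\lambda_Q\|x\|^2+\frac{\Gamma_0J_k^*(x)}{\lambda_Q(N-1)}\le\Big(1-\frac{\lambda_Q}{2\Gamma}\Big)J_k^*(x). \tag{E.3}$$
This fixes $N_0\ge N_1$. The sublevel set is invariant, and convergence within it is uniformly exponential. Together with Step 3, this proves UGAS on the feasible set.

*Step 5: disturbances.* Let $\phi_k$ be an absolutely summable disturbance of $(y,\tilde v)$. It does not affect the filter, so feasibility is preserved. Eventually $\|w_k\|\le W$ and $\|\phi_k\|\le1$, and (E.2) still applies. The state therefore visits $\mathcal B$ at arbitrarily late times.

The admissible inputs do not depend on $(y,\tilde v)$. Hence, for fixed $N$, $J_k^*$ is uniformly Lipschitz in these variables on bounded sets. Inequality (E.3) thus holds with an additional term $C_N\|\phi_k\|$.

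Choose a visit to $\mathcal B$ after which these terms sum to at most $1$. From then on, $J_k^*\le\bar J+1$, and the perturbed inequality gives $J_k^*(x_k)\to0$. Hence $x_k\to0$. ∎
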